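# A Short Proof of the Convergence of Min-Sum-Min Message-Passing for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Heusdens showed that the min-sum-min algorithm minimizes a quadratic function with a symmetric positive definite, unit-diagonal matrix $J$ when its feedback weight $s<1$ is close enough to 1. We give a short, self-contained proof. One auxiliary variable per node turns the algorithm into an inexact gradient method, along which the objective plus a squared deviation decreases. The proof needs neither walk-summability nor eigenvalue perturbation. It also gives an explicit range: from the standard initialization, the algorithm converges linearly whenever $0<1-s\le 1/(16\|J\|_\infty)$.

**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, Lyapunov function.

## 1 Introduction

This note concerns the distributed solution of

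$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^\top Jx-h^\top x, \tag{1}$$

where $J$ is symmetric positive definite and scaled to have unit diagonal. The minimizer is $x^*=J^{-1}h$. Message-passing algorithms compute it on the graph $G=(V,E)$ whose edges mark the nonzero off-diagonal entries of $J$.

The min-sum algorithm finds $x^*$ when $J$ is walk-summable [4,6], but it can fail otherwise. Several remedies use feedback from earlier estimates. Jacobi relaxation [1] is the classical example, and the GLiCD algorithm [9] applies feedback to linear messages on the edges. The double-loop method of [3] applies it around a min-sum subroutine. More recently, Ding, Maros and Scutari [2] combined min-sum on tree clusters with damped Jacobi steps, and analyzed the resulting method through the decrease of its objective.

The min-sum-min algorithm of Zhang and Heusdens [10] builds feedback of weight $s$ into every min-sum message. Their main theorem states that, for $s$ sufficiently close to 1 from below, the limiting iteration matrix has spectral radius less than 1 and the estimates converge to $x^*$. Theirs is the only earlier proof we know of. Table 1 lists its steps.

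**Table 1.** The two convergence proofs.

| Task | Proof in [10] | Present proof |
|---|---|---|
| Updates are well defined | walk-summability results from [6] | induction on $0\le\gamma\le2$ |
| Stability | matrix expansions, spectrum of the first-order part, perturbation | one descent inequality |
| Time-varying coefficients | referred to Section VI of [6] | the same inequality |
| The limit is $x^*$ | separate fixed-point lemma | the same inequality |

We prove both assertions of the theorem for all $s\in[1-1/(16\|J\|_\infty),\,1)$. The argument runs in the opposite direction to [10]: we show convergence of the actual iteration first, and read off the spectral radius afterwards.

Two ideas are borrowed. The resemblance to Jacobi relaxation for $s$ near 1 was observed in [10, Remark 4]. Following an auxiliary "virtual" sequence while controlling its squared distance from the true iterates is the method of perturbed iterates [5,7]. Our contribution is a virtual sequence and a norm that make this method work for min-sum-min. No outside result beyond elementary linear algebra is used.

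## 2 Min-Sum-Min Message-Passing

This section recalls the algorithm and checks that it is well defined. Throughout, we write

$$\varepsilon=1-s,\qquad \kappa=\|J\|_\infty=\max_i\sum_j|J_{ij}|,$$

and, until Section 4, we assume

$$0<\varepsilon\kappa\le\tfrac1{16}. \tag{2}$$

The $2\times2$ principal minors of $J$ give $|J_{ij}|\le1$. Also $\kappa\ge1$, the eigenvalues of $J$ are at most $\kappa$, and the smallest eigenvalue $\mu$ lies in $(0,1]$.

### 2.1 Message-Updating Expressions

Let $N(i)$ be the set of neighbors of $i$, and let $\vec E$ contain both orientations of every edge. Each $[i,j]\in\vec E$ carries an estimate $x_{ij}$ of $x_i^*$, written $\hat x_i^j$ in [10], and a message

$$m_{ij}(\xi)=-\tfrac12\varepsilon^2J_{ij}^2\gamma_{ij}\xi^2+z_{ij}\xi .$$

An isolated node carries neither, and simply has $x_i^*=h_i$. We omit the time index $t$ and mark time $t+1$ by a superscript $+$. The messages are updated by

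$$\frac1{\gamma_{ij}^+}=1-\varepsilon^2\sum_{u\in N(i)\setminus j}J_{ui}^2\gamma_{ui}, \tag{3}$$

$$z_{ij}^+=\varepsilon J_{ij}\gamma_{ij}^+b_{ij},\qquad\text{where}\quad b_{ij}=\varepsilon h_i+sx_{ij}-\sum_{u\in N(i)\setminus j}z_{ui}. \tag{4}$$

The new pair $(x_{ij}^+,x_{ji}^+)$ minimizes

$$\frac{\xi^2}{2\gamma_{ij}^+}+\frac{\zeta^2}{2\gamma_{ji}^+}+\varepsilon J_{ij}\xi\zeta-b_{ij}\xi-b_{ji}\zeta$$

over $(\xi,\zeta)$, so that

$$x_{ij}^+/\gamma_{ij}^++\varepsilon J_{ij}x_{ji}^+=b_{ij}. \tag{5}$$

These are the updates (11) and (14)–(16) of [10]. By (4) and (5), at every time $t\ge1$,

$$z_{ij}=\varepsilon J_{ij}\,(x_{ij}+\varepsilon J_{ij}\gamma_{ij}x_{ji}). \tag{6}$$

The standard initialization $\gamma=x=z=0$ also satisfies (6). For any other initialization we may discard the first step, so we assume (6) for all $t\ge0$.

### 2.2 Well-Posedness of the Updates

Suppose that all $\gamma_{ui}$ lie in $[0,2]$. The quantity subtracted in (3) then lies between $0$ and $2\varepsilon^2\kappa\le\frac12$, so $\gamma_{ij}^+\in[1,2]$. The Hessian of each edge problem has diagonal entries at least $\frac12$ and off-diagonal entries at most $\frac1{16}$ in absolute value. It is therefore positive definite. Moreover, (3) is continuous and order-preserving on $[0,2]^{\vec E}$, so its iterates from $0$ increase to a fixed point. This proves the following.

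**Lemma 1.** *Assume (2). If $\gamma^{(0)}\in[0,2]^{\vec E}$, then all updates are well defined and $\gamma^{(t)}\in[0,2]^{\vec E}$ for every $t$. If $\gamma^{(0)}=0$, then $\gamma^{(t)}$ converges to a fixed point $\gamma^*\in[0,2]^{\vec E}$ of (3).*

The fixed point is needed only to state the spectral part of the theorem. The iteration matrix of [10] is

$$M_s=D_s^*\big(sA_s^*-(1-s)CB\big),$$

where, for $w\in\mathbb R^{\vec E}$,

$$(D_s^*w)_{ij}=\gamma_{ij}^*w_{ij},\qquad (Bw)_{ij}=J_{ij}w_{ij},\qquad (Cw)_{ij}=\sum_{u\in N(i)\setminus j}w_{ui},$$

and $A_s^*$ is the inverse of the map $w\mapsto(w_{ij}+\varepsilon J_{ij}\gamma_{ij}^*w_{ji})_{[i,j]}$. The inverse exists because each $2\times2$ block has determinant at least $1-4\varepsilon^2>0$.

## 3 Convergence of the Min-Sum-Min Algorithm

We first rewrite the algorithm as a gradient method with an error term, and then exhibit a decreasing potential. We assume (2) and $\gamma^{(0)}\in[0,2]^{\vec E}$.

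### 3.1 Reformulation as an Inexact Gradient Method

Substitute (3) into the left side of (5), and (6) into $b_{ij}$. Adding and subtracting $\varepsilon J_{ij}x_{ji}$ gives the exact identity

$$x_{ij}^+=sx_{ij}+\varepsilon\Big(h_i-\sum_{u\in N(i)}J_{ui}x_{ui}\Big)+\varepsilon r_{ij}, \tag{7}$$

where

$$r_{ij}=-J_{ij}(x_{ji}^+-x_{ji})+\varepsilon\sum_{u\in N(i)\setminus j}J_{ui}^2\gamma_{ui}\,(x_{ij}^+-x_{iu}). \tag{8}$$

The large parenthesis in (7) does not depend on $j$. We use it to drive one virtual variable per node:

$$y_i^+=sy_i+\varepsilon\Big(h_i-\sum_{u\in N(i)}J_{ui}x_{ui}\Big),\qquad y^{(0)}=0 .$$

Let $d_{ij}=x_{ij}-y_i$ be the deviation from this variable, and put $(Wd)_i=\sum_{u\in N(i)}J_{ui}d_{ui}$. Since $\nabla f(y)=Jy-h$, we obtain

$$y^+=y-\varepsilon g,\qquad d^+=sd+\varepsilon r,\qquad\text{where}\quad g=\nabla f(y)+Wd. \tag{9}$$

Thus $y$ takes a gradient step with error $Wd$, while $d$ is averaged with the remainder $r$.

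We measure node vectors in the Euclidean norm $\|\cdot\|$, and edge vectors in the norm

$$\|w\|_E^2=\kappa\sum_{[i,j]\in\vec E}|J_{ij}|\,w_{ij}^2 .$$

This norm has three properties.

- **(a)** It is unchanged when all edges are reversed, because $J$ is symmetric.
- **(b)** If $w_{ij}=v_i$ for a node vector $v$, then $\|w\|_E\le\kappa\|v\|$, by the definition of $\kappa$.
- **(c)** If $|v_i|\le\sum_{u\in N(i)}|J_{ui}||w_{ui}|$ for all $i$, then $\|v\|\le\|w\|_E$. Indeed, Cauchy–Schwarz gives $v_i^2\le\kappa\sum_{u\in N(i)}|J_{ui}|w_{ui}^2$. In particular, $\|Wd\|\le\|d\|_E$.

The remainder (8) involves only differences of estimates. This lets us bound it by $g$ and $d$.

**Lemma 2.** *At every iteration, $\|r\|_E^2\le\frac14\big(\|g\|^2+\|d\|_E^2\big)$.*

*Proof.* Let $\Delta=x^+-x$. Then $x_{ij}^+-x_{iu}=\Delta_{ij}+d_{ij}-d_{iu}$. Using $|J_{ij}|\le1$ and $0\le\gamma_{ui}\le2$ in (8), we find

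$$|r_{ij}|\le|\Delta_{ji}|+2\varepsilon\kappa\big(|\Delta_{ij}|+|d_{ij}|\big)+2\varepsilon\sum_{u\in N(i)}|J_{ui}||d_{iu}| .$$

By (a)–(c), the last sum, viewed as an edge vector, has norm at most $\kappa\|d\|_E$. Hence

$$\|r\|_E\le(1+2\varepsilon\kappa)\|\Delta\|_E+4\varepsilon\kappa\|d\|_E\le2\|\Delta\|_E+\tfrac14\|d\|_E .$$

By (9), $\Delta_{ij}=\varepsilon(r_{ij}-g_i-d_{ij})$. So (b) and (2) give

$$\|\Delta\|_E\le\tfrac1{16}\big(\|r\|_E+\|g\|+\|d\|_E\big).$$

Together these yield $7\|r\|_E\le\|g\|+3\|d\|_E$. Cauchy–Schwarz now gives the claim, with $\frac{10}{49}$ in place of $\frac14$. □

### 3.2 Convergence Analysis

Consider the potential

$$\Phi=f(y)-f(x^*)+\|d\|_E^2 .$$

Since $f$ is quadratic and $\nabla f(y)=g-Wd$, we have

$$f(y^+)-f(y)=-\varepsilon\|g\|^2+\varepsilon g^\top Wd+\tfrac{\varepsilon^2}2g^\top Jg\le\varepsilon\Big(-\tfrac{15}{32}\|g\|^2+\tfrac12\|d\|_E^2\Big).$$

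Here we used $g^\top Wd\le\frac12\|g\|^2+\frac12\|d\|_E^2$ and $\varepsilon g^\top Jg\le\frac1{16}\|g\|^2$. Since $s+\varepsilon=1$, convexity of the squared norm gives

$$\|d^+\|_E^2-\|d\|_E^2\le\varepsilon\big(\|r\|_E^2-\|d\|_E^2\big).$$

Adding the two inequalities and applying Lemma 2, we arrive at

$$\Phi^+\le\Phi-\tfrac\varepsilon5\big(\|g\|^2+\|d\|_E^2\big). \tag{10}$$

On the other hand,

$$f(y)-f(x^*)=\tfrac12\nabla f(y)^\top J^{-1}\nabla f(y)\le\tfrac1{2\mu}\big(\|g\|+\|d\|_E\big)^2 .$$

As $\mu\le1$, it follows that $\Phi\le\frac2\mu(\|g\|^2+\|d\|_E^2)$. Thus (10) implies

$$\Phi^+\le q^2\,\Phi,\qquad q=\sqrt{1-\varepsilon\mu/10}<1 .$$

Because $\Phi\ge\frac\mu2\|y-x^*\|^2+\|d\|_E^2$, both $y^{(t)}-x^*$ and $d^{(t)}$ are $O(q^t)$. Therefore

$$x_{ij}^{(t)}=x_i^*+O(q^t)\qquad\text{for all }[i,j]\in\vec E. \tag{11}$$

The spectral bound is a special case. Take $h=0$ and $\gamma^{(0)}=\gamma^*$, and put $w^{(t)}=(A_s^*)^{-1}x^{(t)}$. Then (6) reads $z=\varepsilon Bw$, and (5) reads

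$$w^+=D_s^*(sx-Cz)=M_sw .$$

The initial vector $w^{(0)}$ is arbitrary and $x^*=0$. So (11) shows that $M_s^tw=O(q^t)$ for every real $w$, and hence for every complex $w$. Every eigenvalue of $M_s$ therefore has modulus at most $q$. We have proved the theorem of Zhang and Heusdens in the following explicit form.

**Theorem 1.** *Let $J$ be symmetric positive definite with unit diagonal and smallest eigenvalue $\mu$, and let*

$$1-\frac1{16\|J\|_\infty}\le s<1,\qquad q=\sqrt{1-(1-s)\mu/10}.$$

*Then the spectral radius of $D_s^*(sA_s^*-(1-s)CB)$ is at most $q<1$. Moreover, for every $h$, every $\gamma^{(0)}\in[0,2]^{\vec E}$ and arbitrary $x^{(0)},z^{(0)}$, the min-sum-min algorithm is well defined, and its estimates converge to the optimal solution with error $O(q^t)$.*

*Remark 1.* The theorem covers both initializations used in [10], namely $\gamma^{(0)}=0$ and $\gamma^{(0)}=\gamma^*$. Inequality (10) uses only the bound $0\le\gamma\le2$ at the current step. This is why the variation of $\gamma^{(t)}$ over time needs no separate argument.

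## 4 Choice of the Weighting Factor $s$

Section 4 of [10] leaves open an explicit range of $s$ with guaranteed convergence, and tunes $s$ adaptively instead. Theorem 1 supplies such a range for fixed $s$, and the range does not depend on the smallest eigenvalue of $J$. If $G$ has maximum degree $k$, then $\kappa\le k+1$. The single choice $s=1-1/(16(k+1))$ thus works for every positive definite unit-diagonal matrix on $G$.

We have not optimized the constant $\frac1{16}$ in (2), but no constant $c>2$ can replace it. To see this, take the complete graph on $k+1$ nodes with $J_{ij}=\frac12$ for $i\ne j$. This matrix is positive definite, with $\kappa=1+k/2$. Set $\varepsilon=c/\kappa$ and let $k\to\infty$. Since $\varepsilon^2\kappa\to0$, the argument for Lemma 1 still applies. By symmetry, the entries of $\gamma^*$ share one value $\bar\gamma$, which tends to 1 by (3). The all-ones vector is an eigenvector of $M_s$ with eigenvalue

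$$\bar\gamma\left(\frac{s}{1+\varepsilon\bar\gamma/2}-\frac{\varepsilon(k-1)}2\right)\longrightarrow1-c<-1 .$$

## 5 Conclusion

For a symmetric positive definite unit-diagonal matrix $J$ and $0<1-s\le1/(16\|J\|_\infty)$, the min-sum-min algorithm with the standard initialization is an inexact gradient method in one virtual variable per node. The descent inequality (10) then gives its convergence to $x^*$, a linear rate, and the spectral radius bound of [10].
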